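# Near-Optimal Self-Supervised Representations for Arbitrary Augmentations

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-supervised learning (SSL) fixes a representation before the task is known and then fits a linear probe. Ideal representations have been characterized for augmentations that preserve labels exactly. In this work we treat arbitrary augmentations. We prove that every augmentation distribution admits a task-agnostic encoder whose linear probe, trained on $O(n)$ labels, has worst-case risk $O(\log n)\cdot(R_n+1/n)$. Here $R_n$ is the minimax risk, over approximately invariant tasks, of all algorithms that know the augmentations and see $n$ labels. The result needs no expansion or conditional independence assumption and does not depend on the size of the input space. The logarithm is necessary up to a factor $\log\log n$.

Our method also gives $O(k)$-dimensional representations with probing error $O(\varepsilon\log k/\rho_k)$, where $\varepsilon$ is the probability that augmentation changes the label and $\rho_k$ is the $k$-way conductance. This removes the square on $\rho_k$ in the guarantee for spectral contrastive learning, and we show that spectral features cannot match it. Finally, we give a contrastive loss on discrete codes whose approximate minimizers attain our label complexity, including with constrained encoders and finite unlabeled data.

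## 1 Introduction

SSL uses data augmentations to train an encoder once, and then solves downstream tasks with linear probes on its frozen outputs. Dubois et al. [1] determined what this encoder should be when augmentations never change a label. The inputs then split into equivalence classes. An ideal encoder is constant on each class, and its risk is governed by the probability that the training set misses the test point's class.

Real augmentations sometimes do change the label, and a single offending pair merges two equivalence classes. Dubois et al. name this all-or-nothing character as the first limitation of their theory. For imperfect augmentations, the standard theory instead uses the top eigenfunctions of the augmentation graph [2, 3, 4]. These are optimal for squared-loss approximation of real-valued functions [3]. For classification, the theory gives upper bounds under connectivity assumptions, and does not say what the best possible learner could achieve.

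We therefore ask: *given any augmentation, how well can one learn the tasks that it approximately preserves, and can a frozen representation do as well?* We answer both questions up to one logarithm. Our results are:

- a characterization of the minimax risk for every augmentation distribution, attained by a linear probe on a frozen encoder (Theorem 1);
- a probing guarantee that is linear in the inverse conductance, and an unbounded separation from spectral features (Theorem 2 and Proposition 3);
- a lower bound showing that the logarithm is essentially the price of freezing the encoder (Theorem 4);
- an objective that learns such representations with a constrained model class, finite data and approximate optimization (Theorem 5).

All proofs are in the appendices.

## 2 Problem statement

### 2.1 Approximately invariant tasks

As in [1], the input space $\mathcal X$ is finite but arbitrarily large. Augmentations are described by the law $P$ of a positive pair $(X,X^+)$. We only assume that $P$ is symmetric. We write $p$ for its marginal and discard inputs of probability zero.

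A *task* is a labeling $y$ of $\mathcal X$ with any number of labels. We identify a labeling with the partition it induces, and call the parts *cells*.

**Definition 1.** The *violation* of a labeling is $\partial(y)=P\big(y(X)\ne y(X^+)\big)$. The *$\varepsilon$-invariant tasks* are $\mathcal T_\varepsilon=\{y:\partial(y)\le\varepsilon\}$.

Downstream inputs are drawn i.i.d. from $p$ and labeled by $y$. The *risk* of a classifier is its probability of error on a fresh input.

### 2.2 The benchmark for representations

We compare representations with every possible use of the augmentations.

**Definition 2.** The *minimax risk* $R_n(\varepsilon)$ is the infimum, over learners that know $P$ and $\varepsilon$ and receive $n$ labeled inputs, of the largest expected risk on a binary task in $\mathcal T_\varepsilon$.

These learners may be randomized and have unlimited computation. They include fine-tuning, self-training and label propagation.

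An encoder $\phi$ maps $\mathcal X$ to a Euclidean space. A *linear probe* predicts $\arg\max_\ell\langle w_\ell,\phi(x)\rangle$, with ties broken in a fixed order. We evaluate encoders in two ways, parallel to population and sample optimality in [1].

- $A(\phi,y)$ is the smallest risk of a linear probe.
- $S_N(\phi,y)$ is the expected risk of the *class-sum probe* trained on $N$ labeled inputs. Its weights are $w_\ell=\sum_{j:\,y(X_j)=\ell}\phi(X_j)$.

## 3 Theoretical framework for linear probes

### 3.1 Characterizing the optimal risk

**An obstruction to learning.** Suppose that a substantial part of the input space can be broken into tiny cells while separating few positive pairs. Every labeling of these cells is then nearly invariant, and no learner can guess the label of a cell it has not seen. The following quantity measures this obstruction.

**Definition 3.** For a partition $M$ and an integer $d\ge2$, let $\sigma_d(M)$ be the total mass of the cells of mass at most $1/d$. The *fragmentation profile* and the associated *rate* are

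$$
\Psi_d(\varepsilon)=\max\big\{\mathbb E\,\sigma_d(M):\ \mathbb E\,\partial(M)\le\varepsilon\big\},
\qquad
\Gamma_n(\varepsilon)=\max_{d\ge2}\Big(1-\frac1d\Big)^n\Psi_d(\varepsilon).
$$

The first maximum is over random partitions of $\mathcal X$.

If the augmentation graph has $m\ge2$ equiprobable components, then $\Gamma_n(0)=(1-1/m)^n$. This is the optimal risk computed in [1].

**Approximate maximal invariants.** With exact invariance, one partition, the maximal invariant, determines every task. For $\varepsilon>0$ its analogue is useless, since the common refinement of all tasks is typically the partition into single points.

We replace it by a *random* partition with large cells that nearly determines each task on average. By the minimax theorem, it suffices to find one good partition for each prior over tasks. A prior defines a distance between inputs, namely the probability that their labels differ. If this distance admits a good clustering, we are done. Otherwise, intersecting randomly drawn tasks at suitable scales fragments the space, at a logarithmic cost in violation.

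Fragmentation is thus essentially the only obstruction. Throughout, let

$$L_n=e\,(2+\ln 4n).$$

**Theorem 1.** *There is a universal constant $C$ with the following property. For every $P$ and $n\ge2$ there is an encoder $\phi_n$, depending only on $P$ and $n$, such that:*

- **Achievability.** *For every task $y$ and every $N\ge100n$,*
$$S_N(\phi_n,y)\le C\,\Gamma_n\big(L_n\partial(y)\big).$$
- **Converse.** *For every $\varepsilon\ge0$,*
$$\Gamma_n(\varepsilon)\le 6R_n(\varepsilon)+1/n.$$

*Consequently, for all $\varepsilon\ge0$ simultaneously,*

$$
\sup_{y\in\mathcal T_\varepsilon}S_{100n}(\phi_n,y)\le
6C\,\min\Big\{R_n(L_n\varepsilon)+\frac1n,\ \ L_n\Big(R_n(\varepsilon)+\frac1n\Big)\Big\}.
\tag{1}
$$

The encoder does not know $\varepsilon$ or the number of labels. All the $\phi_n$ come from one sequence of feature blocks, by keeping an initial segment and rescaling each block.

If the encoder may use a random seed, we obtain two variants, both in expectation over the seed (Appendix B.3). First, dimension $4n$ suffices for the achievability bound. Second, there is an encoder of dimension at most $2n$ for which the *worst* empirical risk minimizer (ERM), the criterion of [1], has expected risk at most

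$$
96\,\Gamma_n\big(L_n\partial(y)\big)+e^{-N/(2n)}.
\tag{2}
$$

### 3.2 The impact of augmentations on dimensionality

The *conductance* of a nonempty set is $\operatorname{cond}(U)=P(X^+\notin U\mid X\in U)$. For $2\le k\le|\mathcal X|$, let $\rho_k$ be the minimum, over partitions into $k$ nonempty cells, of the largest conductance of a cell. This is the parameter used by HaoChen et al. [2].

**Theorem 2.** *For every $P$, the following deterministic encoders exist.*

*(a) For each $d\ge2$, an encoder of dimension at most $4d$ such that, for every task $y$,*
$$A(\phi,y)\le32\,\Psi_d\big(L_d\partial(y)\big).$$

*(b) For each $k$ with $\rho_k>0$, an encoder of dimension at most $96k$ such that, for every task $y$,*
$$A(\phi,y)\le128\,(2+\ln16k)\,\frac{\partial(y)}{\rho_k}.$$

*Moreover, $\Gamma_n(\varepsilon)\le k/n+\varepsilon/\rho_k$ whenever $\rho_k>0$.*

In the setting of [2], some classifier recovers the label from an augmented view with error $\alpha$, so its violation is at most $2\alpha$. The guarantee in [2] for $O(k)$ dimensions is $\widetilde O(\alpha/\rho_k^2)$. Part (b) gives $O(\alpha\log k/\rho_k)$.

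This gain requires different features. It cannot come from a better analysis of the spectral ones.

**Proposition 3.** *For every $d$ and $\delta>0$ there are an augmentation distribution and a binary task $y$ with the following properties.*

- *On any minimizer of the population spectral contrastive loss over all encoders of a given dimension at most $d$, every classifier has risk $1/2$.*
- *The encoder of Theorem 2(b) with $k=3$ has $A(\phi,y)\le\delta$.*

### 3.3 The price of freezing the encoder

A learner that sees labels can select one relevant feature among very many, whereas a frozen representation must keep them all. This effect forces the logarithm in Theorem 1.

Call a training rule a *span rule* if its weights lie in the span of the training representations. Examples are the class-sum probe, ridge regression, support vector machines and gradient descent from zero. Lower bounds for span rules also apply to the worst ERM, because projecting an ERM onto this span gives another ERM.

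**Theorem 4.** *There is a universal constant $C'$ such that, for every $n\ge16$, some augmentation distribution and some $\varepsilon>0$ satisfy the following.*

*(a) For all $t\ge1$, we have $R_n(t\varepsilon)\le C't\,\ln\ln n/\ln n$.*

*(b) For all $t\ge1$, we have $\Gamma_n(t\varepsilon)\le C't/\ln n$. Also $\rho_k\ge\varepsilon\log_2k$ for all $k$.*

*(c) Fix any task-agnostic encoder, possibly random, and any span rule using at most $n^2$ labels. Some binary task in $\mathcal T_\varepsilon$ then has expected risk at least*
$$\frac12-\sqrt{\frac{\ln(en)}{2n}}.$$
*If the dimension is at most $n^2$, the same bound holds for the best linear probe.*

By (a) and (c), the factor $L_n$ is optimal up to $O(\log\log n)$ in both terms of (1). By (b) and (c), the logarithms in the achievability bound and in Theorem 2(b) are optimal up to constants.

## 4 An SSL objective for constrained encoders

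The preceding encoders are built from complete knowledge of $P$. They also serve every nearly invariant task, including tasks that no reasonable model could express. If augmentations of distinct inputs never overlap, such tasks make the benchmark vacuous [5]. We now address both points.

Let $\mathcal H$ be any set of labelings, for example those computed by a given architecture. A *code* $h=(h_1,\dots,h_T)\in\mathcal H^T$ consists of $T$ discrete heads. It defines the normalized Hamming distance

$$D_h(x,x')=\frac1T\sum_{t=1}^T\mathbb 1[h_t(x)\ne h_t(x')].$$

With a positive pair and $N$ independent negatives $X_1,\dots,X_N\sim p$, the *discrete contrastive loss* is

$$
\mathcal L(h)=\mathbb E\Big[\beta\,D_h(X,X^+)+\tau\ln\Big(\frac1N\sum_{j=1}^Ne^{-D_h(X,X_j)/\tau}\Big)\Big].
\tag{3}
$$

For $\pm1$ heads, $D_h$ is an affine function of cosine similarity. In that case (3) is a weighted alignment and uniformity loss [6, 7] applied to a binary embedding. The encoder $\phi_h$ is a feature map of the positive semidefinite kernel $e^{-D_h/\tau}$.

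Let $\mathcal H_T$ be the set of labelings that are functions of some code in $\mathcal H^T$. Define $\Gamma_n^{\mathcal H}$ and $R_n^{\mathcal H}$ by restricting the partitions and tasks in Definitions 2 and 3 to $\mathcal H_T$. Both quantities can only decrease under this restriction.

**Theorem 5.** *Let $n\ge2$, $N\ge100n$, $\varepsilon>0$ and $\delta\in(0,1)$. Choose*

$$\beta=\delta/\varepsilon,\qquad \tau=\delta/\ln N,\qquad T\ge(\tau\delta)^{-2}.$$

*Suppose that $\delta\ge C\,\Gamma_n^{\mathcal H}(L_n\varepsilon)$, with $C$ as in Theorem 1. This holds in particular if $\delta\ge C\,(6R_n^{\mathcal H}(L_n\varepsilon)+1/n)$. Then every code with $\mathcal L(h)\le\min_{\mathcal H^T}\mathcal L+\tau\delta^2$ satisfies*

$$S_N(\phi_h,y)\le10\,\delta\qquad\text{for all }y\in\mathcal H\cap\mathcal T_\varepsilon.$$

*With probability at least $1-\zeta$, every minimizer of the empirical loss is such a code, provided that the number of independent unlabeled tuples $(X,X^+,X_1,\dots,X_N)$ is at least*

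$$\frac{2(1+\beta)^2}{\tau^2\delta^4}\Big(T\ln|\mathcal H|+\ln\frac2\zeta\Big).$$

Thus, if any algorithm can learn the expressible tasks at a logarithmically larger violation level, minimizing (3) suffices. Only $O(\ln^2N/\delta^4)$ heads are needed. By the last claim of Theorem 2, the loss also achieves risk $O(k/n+\varepsilon\log n/\rho_k)$.

## 5 Summary of insights and relation to previous work

**Idealized representations.** Dubois et al. [1] characterize all optimal encoders under exact invariance, allowing arbitrary downstream input distributions. We fix the input distribution and allow arbitrary augmentations. Random partitions take the place of their maximal invariant, and the fragmentation profile takes the place of their number of equivalence classes.

**Spectral theories.** Eigenfunctions are minimax optimal for approximating nearly invariant real functions [3], and regression guarantees are developed in [4]. Proposition 3 shows that this optimality does not carry over to classification. Slowly varying real functions can occupy all available dimensions even though their level sets have relatively large boundaries.

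Other classification guarantees assume expansion [8], or are transductive bounds for Laplacian regularization with balanced components [9]. To our knowledge, Theorem 1 is the first guarantee that is compared with the minimax classification risk on every augmentation graph.

**Graph partitioning.** Higher-order Cheeger inequalities [10], including the recent sharp form [11], lose a square between eigenvalues and conductance. Two earlier results avoid the square and are the closest to Theorem 2(b).

- Oveis Gharan and Trevisan [12] partition a graph into fewer than $k$ expanders. This gives a similar bound with $k^2$ in place of $\log k$, for the version of $\rho_k$ defined by disjoint sets.
- The small-set expander flows of Arora, Ge and Sinop [13] yield an approximating subspace under small-set expansion, with a loss of $\sqrt{\log|\mathcal X|}\cdot\operatorname{polylog}k$.

Our loss is the optimal $\log k$, with no dependence on $|\mathcal X|$.

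**Inductive biases.** Saunshi et al. [5] show that the model class cannot be ignored. HaoChen and Ma [14] incorporate it by assuming implementable clusters or eigenfunctions. Theorem 5 replaces such structural assumptions with a comparison to the best learner.

**Proof techniques.** Passing between cut guarantees and average distances by duality follows Räcke [15]. The alternative between a few centers and many small sparse sets also drives [13]. Lemma 6 is the greedy rule of Mettu and Plaxton [16]. Lemma 7 is an $\ell_1$ counterpart of orthogonal separators [17], built by coordinate sampling [18].

Theorem 4 combines a Fourier entropy bound of Kelman et al. [19] with a counting argument of the kind used for dimension complexity [20]. The proof of Theorem 5 uses Maurey's sampling argument and a Frank–Wolfe step [21].

## 6 Summary and outlook

For every augmentation distribution, one profile controls the difficulty of approximately invariant classification up to a logarithm. A frozen encoder attains this rate, and we determined the worst-case price of freezing up to a factor $\log\log n$.

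Several limitations remain. Our results are statistical: we give no efficient algorithm for constructing the encoders or minimizing (3), and we report no experiments. The constants are large and were not optimized. Labels are deterministic, and downstream inputs follow the pretraining marginal. Finally, the benchmark in Theorem 5 ranges over $\mathcal H_T$, which is larger than $\mathcal H$.

## References

[1] Y. Dubois, T. Hashimoto, S. Ermon, P. Liang. Improving self-supervised learning by characterizing idealized representations. NeurIPS, 2022.

[2] J. Z. HaoChen, C. Wei, A. Gaidon, T. Ma. Provable guarantees for self-supervised deep learning with spectral contrastive loss. NeurIPS, 2021.

[3] D. D. Johnson, A. El Hanchi, C. J. Maddison. Contrastive learning can find an optimal basis for approximately view-invariant functions. ICLR, 2023.

[4] R. Zhai, B. Liu, A. Risteski, Z. Kolter, P. Ravikumar. Understanding augmentation-based self-supervised representation learning via RKHS approximation and regression. ICLR, 2024.

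[5] N. Saunshi et al. Understanding contrastive learning requires incorporating inductive biases. ICML, 2022.

[6] T. Wang, P. Isola. Understanding contrastive representation learning through alignment and uniformity on the hypersphere. ICML, 2020.

[7] C.-H. Yeh et al. Decoupled contrastive learning. ECCV, 2022.

[8] C. Wei, K. Shen, Y. Chen, T. Ma. Theoretical analysis of self-training with deep networks on unlabeled data. ICLR, 2021.

[9] A. M. Oberman. Fast rates for semi-supervised learning via data-augmentation graph regularization. arXiv:2607.07513, 2026.

[10] J. R. Lee, S. Oveis Gharan, L. Trevisan. Multi-way spectral partitioning and higher-order Cheeger inequalities. STOC, 2012.

[11] Y. Li. A sharp higher-order Cheeger inequality. arXiv:2609.35369, 2026.

[12] S. Oveis Gharan, L. Trevisan. Partitioning into expanders. SODA, 2014.

[13] S. Arora, R. Ge, A. K. Sinop. Towards a better approximation for sparsest cut? FOCS, 2013.

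[14] J. Z. HaoChen, T. Ma. A theoretical study of inductive biases in contrastive learning. ICLR, 2023.

[15] H. Räcke. Optimal hierarchical decompositions for congestion minimization in networks. STOC, 2008.

[16] R. R. Mettu, C. G. Plaxton. The online median problem. SIAM J. Comput., 2003.

[17] E. Chlamtac, K. Makarychev, Y. Makarychev. How to play unique games using embeddings. FOCS, 2006.

[18] P. Indyk, R. Motwani. Approximate nearest neighbors: towards removing the curse of dimensionality. STOC, 1998.

[19] E. Kelman, G. Kindler, N. Lifshitz, D. Minzer, M. Safra. Towards a proof of the Fourier–entropy conjecture? GAFA, 2020. arXiv:1911.10579.

[20] P. Kamath, O. Montasser, N. Srebro. Approximate is good enough: probabilistic variants of dimensional and margin complexity. COLT, 2020.

[21] M. Jaggi. Revisiting Frank–Wolfe: projection-free sparse convex optimization. ICML, 2013.

[22] S. Shalev-Shwartz, S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.

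[23] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

# Appendix

## A Preliminaries

### A.1 Notation

**Distances.** For a labeling $y$, let $D_y(x,x')=\mathbb 1[y(x)\ne y(x')]$. For a pseudometric $D$, the closed and open balls are $B(x,t)$ and $B^\circ(x,t)$. A function $r$ is *Lipschitz* if $|r(x)-r(x')|\le D(x,x')$.

**Partitions.** We write $M(x)$ for the cell containing $x$. Draw $X\sim p$, and then draw $X'$ from $p$ conditioned on $M(X)$. Then $X'\sim p$ as well. The *impurity* of $y$ given $M$ is

$$G(y\mid M)=\mathbb E\,D_y(X,X').$$

If each cell has a center, and $c(x)$ is the center of $M(x)$, the triangle inequality gives

$$G(y\mid M)\le2\,\mathbb E\,D_y(X,c(X)).\tag{4}$$

**The profile.** As the value of a finite linear program, $\Psi_d$ is nonnegative, nondecreasing, concave and piecewise linear on $[0,\infty)$. Hence

$$\Gamma_n(t\varepsilon)\le\max(1,t)\,\Gamma_n(\varepsilon)\qquad(t\ge0).\tag{5}$$

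The same holds for $\Gamma_n^{\mathcal H}$.

**Kernels.** For a kernel $K$ with positive values and i.i.d. $X,X_1,\dots,X_N\sim p$, let

$$\operatorname{err}_K(y)=\mathbb E\,\frac{\sum_jK(X,X_j)\,D_y(X,X_j)}{\sum_jK(X,X_j)}.$$

Suppose $K(x,x')=\langle\phi(x),\phi(x')\rangle$. When the class-sum probe errs, wrong labels carry at least half of the total weight. Therefore

$$S_N(\phi,y)\le2\operatorname{err}_K(y).\tag{6}$$

### A.2 Useful known results

We use the finite minimax theorem, Hoeffding's inequality and the following facts. See [22] for (K1)–(K3) and [23] for (K4).

- **(K1)** A sum of $m$ independent variables in $[0,b]$, each of mean one, is below $m/2$ with probability at most $e^{-m/(8b)}$. If $Z$ lies in an interval of length $b$, then $\ln\mathbb Ee^{sZ}\le s\,\mathbb EZ+s^2b^2/8$.
- **(K2)** If $X$ is uniform on $\{\pm1\}^q$ and $V\subseteq\{\pm1\}^q$, then $\mathbb E\max_{v\in V}\langle v,X\rangle\le\sqrt{2q\ln|V|}$. ERM over a finite class $\mathcal C$ has expected excess risk $O(\sqrt{\ln|\mathcal C|/n})$.
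- **(K3)** Homogeneous halfspaces induce at most $(eq/d)^d$ labelings of $q\ge d$ points in $\mathbb R^d$.
- **(K4)** At least $|U|\log_2(2^q/|U|)$ edges leave a nonempty subset $U$ of the $q$-dimensional hypercube.
- **(K5)** [19, Theorem 1.3] For $f:\{\pm1\}^q\to\{0,1\}$, let $I[f]=4\sum_J|J|\hat f(J)^2$ be the total influence. There is a universal $C_0$ such that, for every $\ell$,
$$\sum_{|J|\le\ell}\hat f(J)^2\ln\frac1{\hat f(J)^2}\le C_0\sum_{|J|\le\ell}|J|\ln(|J|+1)\hat f(J)^2+C_0\,I[f].$$
- **(K6)** [2, Section 3.2] The spectral contrastive loss is $-2\,\mathbb E\langle\phi(X),\phi(X^+)\rangle+\mathbb E\langle\phi(X),\phi(X_1)\rangle^2$, with $X_1\sim p$ independent. The coordinates of a $d$-dimensional minimizer lie in the span of $d$ leading eigenfunctions of the operator $f\mapsto\mathbb E[f(X^+)\mid X=\cdot\,]$.

## B Proofs for Section 3

### B.1 Clustering and fragmenting a pseudometric

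The first lemma groups points at a scale $r(x)$. The second separates them at the same scale.

**Lemma 6 (Clustering).** *For any pseudometric $D$ and any $r:\mathcal X\to[0,\infty)$, there is a partition with centers such that $D(x,c(x))\le2r(x)$ for all $x$, and the cell of each center $c$ contains $B(c,r(c))$.*

*Proof.* Scan the points in nondecreasing order of $r$. Make $x$ a center if all earlier centers are at distance more than $2r(x)$. Then assign every point to a nearest center. The first property is immediate.

Distinct centers satisfy $D(c,c')>2\max(r(c),r(c'))$. So if $D(x,c)\le r(c)$, then $D(x,c')>r(c)$ for every other center $c'$, and $x$ is assigned to $c$. ∎

**Lemma 7 (Fragmenting).** *Let $D=\sum_ya_yD_y$ with $a_y>0$, let $r\ge0$ be Lipschitz, and let $\kappa>0$. There are a random partition $Q$ and a random function $\tilde r$, constant on the cells of $Q$, such that for all $x,x'$:*

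*(a) $0\le\tilde r(x)\le r(x)$ and $\mathbb E\,\tilde r(x)=(1-1/e)\,r(x)$. If $r(x)>0$, then $\tilde r(x)>r(x)/e$.*

*(b) If $D(x,x')\ge r(x)>0$, then $\Pr[Q(x)=Q(x')]\le e^{-\kappa}$.*

*(c) $\mathbb E\big[\max(\tilde r(x),\tilde r(x'))\,D_Q(x,x')\big]\le(\kappa+2)\,D(x,x')$.*

*Proof.* Draw $\xi$ uniformly from $[0,1)$. If $r(x)>0$, let $\tilde r(x)$ be the largest number $e^{j+\xi}$, $j\in\mathbb Z$, that is at most $r(x)$. Otherwise let $\tilde r(x)=0$. In the first case $\ln(r(x)/\tilde r(x))$ is uniform on $[0,1)$, which proves (a).

Independently, give each $y$ an exponential clock $E_y$ of rate $a_y$. The points with $\tilde r=0$ form one cell. Two other points share a cell when they have the same value $s$ of $\tilde r$ and agree on every $y$ with $E_y\le\kappa/s$. Given $\xi$, two points with a common value $s>0$ share a cell with probability $e^{-\kappa D(x,x')/s}$. Since $s\le r(x)$, this proves (b).

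For (c), we may assume $r(x)\ge r(x')$ and $r(x)>0$. The event that the rounded values agree contributes at most $\kappa D(x,x')$, because $s(1-e^{-\kappa D/s})\le\kappa D$. With $z=r(x')/r(x)$, the rounded values differ with probability

$$\min\{1,\ln(1/z)\}\le2(1-z).$$

This event contributes at most $2r(x)(1-z)=2(r(x)-r(x'))\le2D(x,x')$. ∎

### B.2 Approximate maximal invariants

The next lemma is the core of the paper. One random partition serves all violation levels at once. We achieve this by weighting each task by the slope of the profile at that task's violation.

**Lemma 8.** *For every $d\ge2$ there is a random partition $M_d$, all of whose cells have mass at least $1/(2d)$, such that for every task $y$,*

$$\mathbb E\,G(y\mid M_d)\le8\,\Psi_d\big(L_d\partial(y)\big).$$

*Proof.* Write $\Psi=\Psi_d$ and $L=L_d$. There are finitely many partitions and, up to renaming labels, finitely many tasks. By the minimax theorem, it suffices to fix a prior on tasks and $\eta>0$, and to find one partition $M$, with cells of mass at least $1/(2d)$, such that

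$$\mathbb E_yG(y\mid M)\le8\,\mathbb E_y\Psi(L\partial(y))+8\eta L.\tag{7}$$

*Step 1: a weighted distance.* Take a supporting line of $\Psi$ at $L\partial(y)$ and increase its slope by $\eta$, keeping its intercept. This gives $v_y$ and $b_y>0$ with

$$\Psi(t)\le v_y+b_yt\quad\text{for all }t\ge0,\qquad v_y+b_yL\partial(y)\le\Psi(L\partial(y))+\eta L.\tag{8}$$

Represent the prior by a step function $\theta\mapsto y_\theta$ on $[0,1]$, ordered so that $b(\theta)=b_{y_\theta}$ is nondecreasing. Put $v(\theta)=v_{y_\theta}$ and

$$F(\theta)=\int_0^\theta b(s)\,ds,\qquad \bar D=\int_0^1D_{y_\theta}\,d\theta,\qquad D=\int_0^1b(\theta)D_{y_\theta}\,d\theta.$$

The function $F$ is convex and strictly increasing, with $F(0)=0$. Among sets of a given measure, an initial interval minimizes the integral of $b$. Hence $F(\bar D)\le D$ pointwise.

Let $r(x)$ be the least $t\ge0$ with $p(B(x,t))\ge1/(2d)$, where balls are taken in $D$. This function is Lipschitz, because $B(x',r(x)+D(x,x'))\supseteq B(x,r(x))$.

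*Step 2: clustering.* Let $M$ be given by Lemma 6. Its cells have mass at least $1/(2d)$. By convexity,

$$F\big(\tfrac12\bar D(x,c(x))\big)\le\tfrac12D(x,c(x))\le r(x).$$

Thus $F(\theta)<r(x)$ for all $\theta<\frac12\bar D(x,c(x))$. Together with (4), this gives

$$\mathbb E_yG(y\mid M)\le2\,\mathbb E\,\bar D(X,c(X))\le4\int_0^1\Pr[r(X)>F(\theta)]\,d\theta.\tag{9}$$

*Step 3: fragmenting.* Apply Lemma 7 with $\kappa=\ln4d$. For $u\ge0$, obtain $Q_u$ from $Q$ by merging all cells with $\tilde r\le u/e$.

Suppose $r(x)>u$. By Lemma 7(a), the cell of $x$ is not merged. Its part inside $B^\circ(x,r(x))$ has mass at most $1/(2d)$, by the definition of $r$. By Lemma 7(b), the rest of the cell has expected mass at most $1/(4d)$. By Markov's inequality, the whole cell has mass at most $1/d$ with probability at least $1/2$. Therefore

$$\tfrac12\Pr[r(X)>u]\le\mathbb E\,\sigma_d(Q_u)\le\Psi\big(\mathbb E\,\partial(Q_u)\big).\tag{10}$$

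The partition $Q_u$ separates $x$ and $x'$ only if $Q$ does and $u<e\max(\tilde r(x),\tilde r(x'))$. Lemma 7(c) thus gives

$$\int_0^\infty\mathbb E\,\partial(Q_u)\,du\le e(\kappa+2)\,\mathbb E\,D(X,X^+)=L\int_0^1b(\theta)\,\partial(y_\theta)\,d\theta.\tag{11}$$

*Step 4: combining the bounds.* Insert (10) into (9), and bound $\Psi$ by the line associated with $y_\theta$. Substituting $u=F(\theta)$, so that $du=b(\theta)\,d\theta$, and then using (11), we get

$$
\begin{aligned}
\mathbb E_yG(y\mid M)
&\le8\int_0^1\Big(v(\theta)+b(\theta)\,\mathbb E\,\partial(Q_{F(\theta)})\Big)d\theta\\
&=8\int_0^1v(\theta)\,d\theta+8\int_0^{F(1)}\mathbb E\,\partial(Q_u)\,du\\
&\le8\int_0^1\big(v(\theta)+b(\theta)L\partial(y_\theta)\big)\,d\theta.
\end{aligned}
$$

The second inequality in (8) now yields (7). ∎

### B.3 Proof of Theorem 1

**The encoder.** Let $M_1$ be the partition with one cell. For $d\ge2$, take $M_d$ from Lemma 8. In the sums below, $d$ ranges over the powers of two $1,2,4,\dots$ that are at most $n$. Define

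$$K_d(x,x')=\mathbb E\,\frac{\mathbb 1[M_d(x)=M_d(x')]}{p(M_d(x))},\qquad K=\sum_d8^{-n/d}K_d.$$

Each $K_d$ is positive semidefinite, takes values in $[0,2d]$, and satisfies $\mathbb E\,K_d(x,X_1)=1$ for every $x$. Also $K_1\equiv1$, so $K>0$. Let $\phi_n$ concatenate feature maps of the $K_d$, scaled so that its kernel is $K$.

**Lemma 9.** *For $N\ge100n$ and every task $y$,*

$$\operatorname{err}_K(y)\le1048\,\Gamma_n\big(L_n\partial(y)\big).$$

*Proof.* We first control the denominator of $\operatorname{err}_K$. Fix $x$, and call a level $d$ *good* if $\sum_{j\ge2}K_d(x,X_j)\ge(N-1)/2$. Level $1$ is always good. Let $\hat d$ be the largest good level.

If $\hat d=d$ is not the top level, then level $2d$ is not good. By (K1), this has probability at most $e^{-(N-1)/(32d)}\le e^{-3n/d}$. The top level has $n/d<2$, and the other levels have $n/d$ at least $2,4,8,\dots$. Hence

$$\mathbb E\,8^{n/\hat d}\le64+\sum_{i\ge1}(8e^{-3})^{2^i}\le65,
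\qquad\text{so}\qquad
\mathbb E\,\frac1{\sum_{j\ge2}K(x,X_j)}\le\frac{130}{N-1}.$$

Now use the symmetry of the training points and drop the term $j=1$ from the denominator. Since $X_1$ is independent of $X_2,\dots,X_N$ given $X$,

$$\operatorname{err}_K(y)\le\frac{130N}{N-1}\,\mathbb E\big[K(X,X_1)D_y(X,X_1)\big]\le131\sum_d8^{-n/d}\,\mathbb E\,G(y\mid M_d).\tag{12}$$

Write $\Gamma=\Gamma_n(L_n\partial(y))$. For $2\le d\le n$, we have $L_d\le L_n$ and $(1-1/d)^d\ge1/4$. Lemma 8 therefore gives

$$\mathbb E\,G(y\mid M_d)\le8\cdot4^{n/d}\,\Gamma.\tag{13}$$

This also holds for $d=1$. Of two points with different labels, at least one lies in a cell of $y$ of mass at most $1/2$. So $G(y\mid M_1)\le2\sigma_2(y)\le2\Psi_2(\partial(y))\le2\cdot2^n\,\Gamma$.

Finally, $\sum_d2^{-n/d}\le\sum_{i\ge0}2^{-2^i}<1$. Substituting (13) into (12) proves the lemma. ∎

By (6), achievability holds with $C=2096$.

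**The converse.** Fix $d\ge2$. Call a family of cells of a single partition *admissible* if each cell $U$ has mass at most $1/d$ and $\sum_U\partial(\mathbb 1_U)\le\varepsilon$. Let $\Delta$ be the largest total mass of an admissible family.

Take a family attaining $\Delta$. Label its cells by independent fair bits, and label all other points $0$. Every resulting task is in $\mathcal T_\varepsilon$. On a cell of the family that contains no training point, any learner errs with probability at least $1/2$. Thus

$$R_n(\varepsilon)\ge\tfrac12(1-1/d)^n\Delta.$$

We claim that $\Psi_d(\varepsilon)\le3\Delta+2/d$. For $\varepsilon=0$, we have $\Psi_d(0)\le\Delta$ directly.

For $\varepsilon>0$, take any partition $M$ and scan its cells of mass at most $1/d$. Close a group of cells as soon as its sum of $\partial(\mathbb 1_U)$ exceeds $\varepsilon$. The sum over all cells of $M$ is $2\partial(M)$, so at most $2\partial(M)/\varepsilon$ groups are closed. Each closed group is admissible once its last cell is removed, and the remaining open group is admissible. Hence

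$$\sigma_d(M)\le\frac{2\partial(M)}{\varepsilon}\Big(\Delta+\frac1d\Big)+\Delta.$$

Taking expectations proves the claim. It follows that

$$(1-1/d)^n\,\Psi_d(\varepsilon)\le6R_n(\varepsilon)+\frac2d\,e^{-n/d}\le6R_n(\varepsilon)+\frac1n.$$

Maximizing over $d$ proves the converse. Inequality (1) follows from the two bounds and (5). ∎

The hard tasks above are functions of a single partition, and $\mathcal H_T$ is closed under taking functions. The same proof therefore gives

$$\Gamma_n^{\mathcal H}(\varepsilon)\le6R_n^{\mathcal H}(\varepsilon)+1/n.\tag{14}$$

**The two variants.** Draw one partition at each level instead of averaging. The resulting kernel has at most $\sum_d2d\le4n$ features. The proof of (12) applies conditionally on these partitions, so Lemma 9 holds in expectation.

For (2), use the one-hot encoding of $M_n$. The test point's cell contains no training point with probability at most $e^{-N/(2n)}$. On every other cell, an ERM predicts an empirically most frequent label.

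Suppose the most likely label of such a cell has conditional probability $1-a$. An ERM can choose another label only if at least half of the cell's training points have other labels. By Markov's inequality this has probability at most $2a$. So the worst ERM has expected error at most $3a$ on the cell. The impurity of the cell is at least $a$. The total contribution is therefore at most $3\,\mathbb E\,G(y\mid M_n)\le24\,\Psi_n(L_n\partial(y))\le96\,\Gamma_n(L_n\partial(y))$.

### B.4 Proof of Theorem 2

We first turn a random partition into a deterministic encoder of comparable dimension.

**Lemma 10.** *If a random partition $M$ always has at most $m$ cells, then some encoder of dimension at most $2m$ satisfies $A(\phi,y)\le4\,\mathbb E\,G(y\mid M)$ for every $y$.*

*Proof.* Let $\Pi_M$ be the orthogonal projection in $L^2(p)$ onto functions that are constant on cells, and let $\bar\Pi=\mathbb E\,\Pi_M$. Then $0\preceq\bar\Pi\preceq I$ and $\operatorname{tr}\bar\Pi\le m$.

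Let $V$ be the span of the eigenfunctions of $\bar\Pi$ with eigenvalue at least $1/2$. We have $\dim V\le2m$ and $I-\Pi_V\preceq2(I-\bar\Pi)$. Take a basis of $V$ as the coordinates of $\phi$.

Let $u_\ell$ be the indicator of label $\ell$. Since $G(y\mid M)=\sum_\ell\langle u_\ell,(I-\Pi_M)u_\ell\rangle$,

$$\sum_\ell\|u_\ell-\Pi_Vu_\ell\|^2\le2\,\mathbb E\,G(y\mid M).$$

The scores $\Pi_Vu_\ell$ define a linear probe. At a misclassified point, a wrong label has a score $s'$ at least as large as the score $s$ of the correct label. The squared error there is at least $(1-s)^2+s'^2\ge1/2$. Markov's inequality finishes the proof. ∎

Part (a) follows from Lemmas 8 and 10. For the rest we need a simple observation.

**Lemma 11.** *Any family of disjoint nonempty sets of conductance below $\rho_k$ has fewer than $2k$ members.*

*Proof.* Otherwise, let $U$ be the union of the $k-1$ lightest members. Then $p(U^c)\ge p(U)$. By symmetry,

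$$P(X\in U^c,X^+\in U)=P(X\in U,X^+\notin U)<\rho_k\,p(U)\le\rho_k\,p(U^c).$$

These $k-1$ sets and $U^c$ form a partition that contradicts the definition of $\rho_k$. ∎

In any partition $M$, the cells of conductance at least $\rho_k$ have total mass at most $\partial(M)/\rho_k$. Lemma 11 thus gives $\Psi_d(\varepsilon)\le2k/d+\varepsilon/\rho_k$. Since $(1-1/d)^n/d\le1/(en)$, the last claim of Theorem 2 follows.

Part (b) follows from Lemma 10 and the next lemma.

**Lemma 12.** *If $\rho_k>0$, there is a random partition $M$ with at most $48k$ cells such that, for every $y$,*

$$\mathbb E\,G(y\mid M)\le32\,(2+\ln16k)\,\partial(y)/\rho_k.$$

*Proof.* By the minimax theorem, it suffices to fix a prior on tasks and find one partition that satisfies the bound on average. Let $D=\mathbb E_yD_y$. If the relation $D=0$ has at most $16k$ classes, these classes have zero impurity and we are done. Assume that it has more.

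*Step 1: choosing radii.* For $f>0$, let

$$r_f(x)=\min\{t\ge0:\ t\,p(B(x,t))\ge f\}=\min_{z\in\mathcal X}\max\Big\{D(x,z),\ \frac f{p(B(x,D(x,z)))}\Big\}.$$

The first expression shows that $r_f$ is positive and Lipschitz in $x$, by the same ball inclusion as in Lemma 8. The second shows that it is continuous in $f$.

For small $f$, the ratio $\mathbb E\,r_f(X)/f$ equals the number of classes. For $f\ge1$, it equals $1$. We can therefore fix $f$ so that $r=r_f$ has mean $\bar r=16kf$. By the definition of $r$,

$$r(x)\,p(B^\circ(x,r(x)))\le f\le r(x)\,p(B(x,r(x))).\tag{15}$$

*Step 2: clustering.* Take $M$ from Lemma 6. By (4), $\mathbb E_yG(y\mid M)\le4\bar r$.

If $x$ lies in the cell $U$ with center $c$, then $r(c)\le r(x)+D(x,c)\le3r(x)$. By (15),

$$f\le r(c)\,p(U)\le3\sum_{x\in U}p(x)r(x).$$

Summing over cells shows that $M$ has at most $3\bar r/f=48k$ cells.

*Step 3: bounding $\bar r$.* Apply Lemma 7 with $\kappa=\ln16k$. Give each cell $U$ of $Q$ the weight $\omega(U)=\sum_{x\in U}p(x)\tilde r(x)$. The expected total weight is $(1-1/e)\bar r$.

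Fix $x$. Since $\tilde r$ is constant on cells, (15) shows that the points of $B^\circ(x,r(x))$ contribute at most $f$ to $\omega(Q(x))$. By Lemma 7(b), the other points contribute at most $e^{-\kappa}\bar r=f$ in expectation. Hence

$$\mathbb E\sum_U\omega(U)^2=\sum_xp(x)\,\mathbb E\big[\tilde r(x)\,\omega(Q(x))\big]\le2f\bar r=\frac{\bar r^2}{8k}.$$

By Lemma 11, fewer than $2k$ cells have conductance below $\rho_k$. By Cauchy–Schwarz, their expected total weight is at most $\sqrt{2k\cdot\bar r^2/(8k)}=\bar r/2$.

Every other cell satisfies $p(U)\le P(X\in U,X^+\notin U)/\rho_k$. By Lemma 7(c), the expected total weight of these cells is at most

$$\frac{\mathbb E\big[\tilde r(X)D_Q(X,X^+)\big]}{\rho_k}\le\frac{\kappa+2}{\rho_k}\,\mathbb E_y\partial(y).$$

Since $1-1/e-1/2>1/8$, we get $\bar r\le8(\kappa+2)\,\mathbb E_y\partial(y)/\rho_k$. Step 2 now gives the lemma. ∎

### B.5 Proof of Proposition 3

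Let inputs be uniform on $\mathbb Z_m\times\{\pm1\}$, with $m\ge4d$, and put $\varepsilon=5d^2/m^2<1/2$. An augmentation adds a uniform element of $\{0,1\}$ to the first coordinate. Independently, it flips the sign with probability $\alpha$, where $2\alpha(1-\alpha)=\varepsilon$. A positive pair consists of two independent augmentations of one input. Let $y$ be the sign, so that $\partial(y)=\varepsilon$.

The characters of this group diagonalize the operator in (K6). Those that ignore the sign have eigenvalues $\cos^2(\pi j/m)$. The others have eigenvalues $(1-2\varepsilon)\cos^2(\pi j/m)$. For $0\le j<d$,

$$\cos^2(\pi j/m)\ge1-\pi^2d^2/m^2>1-2\varepsilon.$$

So every spectral minimizer of dimension at most $d$ is independent of $y$, and every classifier on it has risk $1/2$.

A partition into three cells has a cell containing a nonempty proper part of one of the two cycles. At least two ordered pairs of neighbors leave this part, each with probability $(1-\varepsilon)/(8m)$. Hence $\rho_3\ge1/(8m)$. Theorem 2(b) gives risk $O(\varepsilon m)=O(d^2/m)$, which is at most $\delta$ for large $m$. ∎

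### B.6 Proof of Theorem 4

Let $q=n^3$ and $\varepsilon=1/(2q)$. Take $X$ uniform on $\{\pm1\}^q$, and obtain $X^+$ by resampling one uniformly chosen coordinate. Equivalently, mask one coordinate and fill it in twice independently. Binary tasks satisfy $\partial(y)=\varepsilon I[y]$. In particular, each coordinate $y_i(x)=x_i$ is in $\mathcal T_\varepsilon$.

**(a)** Let $y$ take values in $\{0,1\}$, with $I[y]\le t$, and let $\ell=\lceil\ln n\rceil$. The Fourier weight of $y$ above degree $\ell$ is at most $t/(4\ell)$. By (K5), the coefficients of degree at most $\ell$ with $\hat y(J)^2<n^{-1/2}$ have total weight $O(t\ln\ln n/\ln n)$.

At most $\sqrt n$ coefficients remain. Round them to multiples of $1/n$ in $[-1,1]$ to obtain a polynomial $g$. Then

$$\Pr\big[\mathbb 1[g(X)\ge1/2]\ne y(X)\big]\le4\|g-y\|^2=O(t\ln\ln n/\ln n).$$

There are at most $\big((q+1)^\ell(2n+1)\big)^{\sqrt n}=\exp\big(O(\sqrt n\ln^2n)\big)$ polynomials of this form. By (K2), ERM over the corresponding classifiers has expected excess risk $O(n^{-1/4}\ln n)$. This proves (a).

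**(b)** By (K4), $\operatorname{cond}(U)\ge\varepsilon\log_2(1/p(U))$. Every partition into $k$ cells has a cell of mass at most $1/k$, so $\rho_k\ge\varepsilon\log_2k$.

Likewise $\partial(M)\ge\sigma_d(M)\,\varepsilon\log_2d$ for every $M$, so $\Psi_d(t\varepsilon)\le t/\log_2d$. We use this bound for $d\ge\sqrt n$. For $d<\sqrt n$ we use $(1-1/d)^n\le e^{-\sqrt n}$. This proves (b).

**(c)** Fix an encoder of dimension at most $n^2$, and one linear probe for each task $y_i$. Let $v(x)\in\{\pm1\}^q$ list their predictions at $x$. Each prediction is the sign of some $\langle w_i,\phi(x)\rangle$. Applying (K3) to the points $w_1,\dots,w_q$ shows that $v$ takes at most $(en)^{n^2}$ values. By (K2), the average risk over $i$ is

$$\frac12-\frac{\mathbb E\langle v(X),X\rangle}{2q}\ge\frac12-\frac{\sqrt{2qn^2\ln(en)}}{2q}=\frac12-\sqrt{\frac{\ln(en)}{2n}}.$$

For a span rule, use the same training inputs for all $q$ tasks and condition on them. Each output is a linear probe on the features $x\mapsto(\langle\phi(x),\phi(X_j)\rangle)_{j\le N}$. These features have dimension at most $n^2$ and do not depend on the task, so the same bound applies.

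In both cases, average over all remaining randomness and choose the worst $i$. ∎

## C Proof for Section 4

The kernel $K_h=e^{-D_h/\tau}$ is the product over $t$ of the kernels $a+(1-a)\mathbb 1[h_t(x)=h_t(x')]$, where $a=e^{-1/(\tau T)}$. It is therefore positive semidefinite. The sufficient condition on $\delta$ in Theorem 5 follows from (14).

Fix a code $h$ as in the theorem and a task $y\in\mathcal H\cap\mathcal T_\varepsilon$. Define

$$w_j=\frac{K_h(X,X_j)}{\sum_iK_h(X,X_i)},\qquad \bar\partial=\frac1T\sum_t\partial(h_t),\qquad Z=\mathbb E\sum_jw_jD_h(X,X_j).$$

**Step 1: mixtures of heads are not much better than codes.** For a distribution $\mu$ on $\mathcal H$, let $D_\mu=\mathbb E_{g\sim\mu}D_g$. Define $\mathcal L(\mu)$ by using $D_\mu$ in (3).

Draw a code $h'$ of $T$ independent heads from $\mu$. By (K1), for each pair of inputs,

$$\mathbb E\,e^{-D_{h'}/\tau}\le\exp\Big(-\frac{D_\mu}{\tau}+\frac1{8\tau^2T}\Big).$$

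Jensen's inequality gives $\mathbb E\,\mathcal L(h')\le\mathcal L(\mu)+1/(8\tau T)$. By the choice of $T$ and the near-optimality of $h$,

$$\mathcal L(\mu)-\mathcal L(h)\ge-\tfrac98\tau\delta^2\qquad\text{for every }\mu.\tag{16}$$

**Step 2: adding the task as a head.** Let $\alpha=\tau\delta<1$, and choose $\mu$ with $D_\mu=(1-\alpha)D_h+\alpha D_y$. Then

$$\mathcal L(\mu)-\mathcal L(h)=\alpha\beta\big(\partial(y)-\bar\partial\big)+\tau\,\mathbb E\ln\sum_jw_j\exp\Big(\frac\alpha\tau(D_h-D_y)(X,X_j)\Big).$$

The values of $D_h-D_y$ lie in $[-1,1]$. Applying (K1) to the distribution $(w_j)$ bounds the right side by

$$\alpha\big(\beta\,\partial(y)-\beta\bar\partial+Z-\operatorname{err}_{K_h}(y)\big)+\frac{\alpha^2}{2\tau}.$$

Combine this with (16), divide by $\alpha$, and use $\beta\,\partial(y)\le\delta$. We obtain

$$\operatorname{err}_{K_h}(y)\le\tfrac{21}8\,\delta+Z-\beta\bar\partial.\tag{17}$$

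**Step 3: comparison with the encoder of Theorem 1.** Let $H(w)\le\ln N$ be the entropy of the weights. Then

$$\sum_jw_jD_h(X,X_j)=\tau H(w)-\tau\ln\sum_je^{-D_h(X,X_j)/\tau}\le\delta+\min_jD_h(X,X_j).$$

Apply Lemma 9 to the law of the pair $(h(X),h(X^+))$. Every partition of $h(\mathcal X)$ pulls back to a member of $\mathcal H_T$, so the rate of this law is at most $\Gamma_n^{\mathcal H}$. Pulling the kernel back to $\mathcal X$ gives a positive kernel $K$ such that, for every $t$,

$$\operatorname{err}_K(h_t)\le C\,\Gamma_n^{\mathcal H}\big(L_n\partial(h_t)\big)\le\delta\Big(1+\frac{\partial(h_t)}\varepsilon\Big).$$

The second inequality uses (5) and the assumption on $\delta$. A minimum is at most any weighted average, so

$$\mathbb E\min_jD_h(X,X_j)\le\frac1T\sum_t\operatorname{err}_K(h_t)\le\delta+\beta\bar\partial.$$

Hence $Z\le2\delta+\beta\bar\partial$. By (17), $\operatorname{err}_{K_h}(y)\le5\delta$. By (6), $S_N(\phi_h,y)\le10\delta$.

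**Step 4: finite unlabeled data.** The integrand in (3) lies in $[-1,\beta]$. Apply Hoeffding's inequality and a union bound over the $|\mathcal H|^T$ codes. With the stated number of tuples, and with probability at least $1-\zeta$, every empirical loss is within $\tau\delta^2/2$ of its expectation. On this event, every empirical minimizer has population loss within $\tau\delta^2$ of the minimum. ∎
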